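# Video Distribution Under Bounded Skew: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the video distribution problem of Patt-Shamir and Rawitz, a server selects streams under $m$ budgets, and each user receives some of them under $m_c$ capacity constraints. The *local skew* $\alpha$ measures how much utility per unit load varies within a capacity constraint. We determine how approximability depends on it. For every fixed $m\ge 1$, unless P = NP, the best polynomial-time approximation ratio is
$$\Theta\big(\min\{\alpha,\ (\alpha m_c)^{1/3},\ m_c\}\big),$$
with absolute constants, for all $\alpha,m_c\ge1$. When $m$ is part of the input, our ratio grows by an additive $O(m)$. The bound of Patt-Shamir and Rawitz was $O(m\,m_c\log(2\alpha m_c))$. If zero loads are exempted from the definition of skew, the same statements hold with $\min\{(\alpha m_c)^{1/2},m_c\}$ instead.

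**Keywords:** Approximation Algorithms, Hardness of Approximation, Multidimensional Knapsack, Induced Matchings, Video Distribution.

## 1 Introduction

A cable head-end can afford to multicast only some of the available video streams. Each household can take only part of what is multicast, since its bandwidth, decoding power and memory are limited. The operator wants to maximize the total utility of what the households receive. Patt-Shamir and Rawitz [15] formalized this task and approximated it within $O(m\,m_c\log(2\alpha m_c))$. Here $m$ counts the server's budgets, $m_c$ counts each user's capacities, and $\alpha$ is a parameter they call the local skew.

In that bound, skew only contributes an extra factor. We ask what bounded skew can save. If a stream that needs more bandwidth also needs more decoding power, and is valued accordingly, then the constraints of a user resemble one another. They should then cost less than $m_c$ unrelated constraints. How much less?

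There turn out to be three regimes. Up to $\alpha=\sqrt{m_c}$, only the skew matters. From $\alpha=m_c^2$ on, only the number of constraints matters. In between, the right ratio is the cube root of their product.

### 1.1 Our Results

We recall the problem, scaling every budget and capacity to 1. An infinite budget or capacity becomes a zero function.

**Multi-Budget Multi-Client Distribution (MMD)**

**Input:**

- A set $\mathcal S$ of streams and a set $U$ of users.
- Costs $c_i(S)\in[0,1]$, for $1\le i\le m$.
- Utilities $w_u(S)\ge0$. We write $\mathcal S_u=\{S: w_u(S)>0\}$.
- Loads $k^u_j(S)\in[0,1]$, for $S\in\mathcal S_u$ and $1\le j\le m_c$.

**Output:** sets $A(u)\subseteq\mathcal S_u$ maximizing $w(A)=\sum_u\sum_{S\in A(u)}w_u(S)$, subject to
$$\sum_{S\in\bigcup_uA(u)}c_i(S)\le1\ \text{ for all } i,\qquad \sum_{S\in A(u)}k_j^u(S)\le1\ \text{ for all } u,j .$$

The input length is $n$, and logarithms are binary. An instance has *local skew* at most $\alpha$, where $\alpha\ge1$, if
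$$\frac{k^u_j(S)}{w_u(S)}\le\alpha\cdot\frac{k^u_j(S')}{w_u(S')}\qquad\text{for all } u,\ j\text{ and }S,S'\in\mathcal S_u. \tag{1}$$
Define
$$\Phi=\Phi(\alpha,m_c)=\min\{\alpha,\ (\alpha m_c)^{1/3},\ m_c\}.$$

**Theorem 1.1.** *On instances of local skew at most $\alpha$, MMD has*

*(a) a deterministic polynomial-time $O(m+\Phi)$-approximation algorithm, and*

*(b) a deterministic $O(\Phi)$-approximation algorithm with running time $n^{O(m^2)}$.*

*The hidden constants are absolute.*

For example, with $m=1$ and $\alpha=m_c$, the ratio drops from $O(m_c\log m_c)$ to $O(m_c^{2/3})$. Our algorithm solves a linear program, so it does not match the $O(n^2)$ running time of [15].

The second result shows that $\Phi$ is the right function for all values of the parameters.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha\ge1$ and $m_c\ge1$. Unless P = NP, no polynomial-time algorithm has ratio below $c\,\Phi(\alpha,m_c)$ on MMD instances with $m_c$ capacities and local skew at most $\alpha$. This holds even with one budget, equal costs, and utilities in $\{0,1\}$.*

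The constant $c$ is very small, so the theorem is informative only for large $\Phi$.

Theorem 1.2 uses many users. When the number of constraints is part of the input, one user suffices to force the same exponents. The cube-root law therefore also governs the ordinary multidimensional knapsack problem.

**Theorem 1.3.** *Fix a rational $\beta>0$ and $\varepsilon\in(0,1)$, and let $m,m_c$ be part of the input. With a single user, it is NP-hard to approximate MMD*

*(a) within $\Phi(m_c^\beta,m_c)^{1-\varepsilon}$, when all costs are zero and the local skew is at most $m_c^\beta$;*

*(b) within $m^{1-\varepsilon}$, when $\alpha=m_c=1$.*

Under (1), a constraint with both zero and nonzero loads has infinite skew. Say that an instance has *support skew* at most $\alpha$ if (1) holds whenever $k^u_j(S')>0$. This weaker assumption leads to a different exponent.

**Theorem 1.4.** *Theorems 1.1 and 1.2 remain true if local skew is replaced by support skew and $\Phi$ is replaced by $\Psi=\min\{(\alpha m_c)^{1/2},\,m_c\}$.*

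### 1.2 Previous work

The closest work is [15]. We know of no later published bound for MMD in terms of skew. However, rounding with alterations [2] and contention resolution [6] readily give $O(m+m_c)$, and collapsing a user's constraints into one gives $O(m+\alpha)$. We regard these two branches of Theorem 1.1 as routine. The new parts are the cube-root branch, which beats both by a polynomial factor, and the matching hardness at every skew. For a single knapsack constraint, Goemans and Pan [12] give a tight contention resolution bound relative to the integer hull.

With one user and no budgets, MMD is $d$-dimensional knapsack with $d=m_c$. This problem has an approximation scheme for fixed $d$ [11]. For unbounded $d$, the general polynomial-time ratio is $O(d)$. It improves to $O(\sqrt d)$ for 0/1 matrices or loads at most $1/2$ [18]; see [4] for hardness. Doron-Arad, Kulik and Manurangsi [8] obtain $O(\sqrt d)$ in general, in time $(d\log W)^{O(d^2)}+n^{O(1)}$, where $W$ is the largest integer capacity.

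Chekuri, Quanrud and Torres [5] show how to exploit loads bounded away from 1 together with small column sums. They also show, building on an example from [2], that loads near 1 encode Independent Set. We use both ideas. Enumerating expensive elements to handle a fixed number of budgets is standard; see [14].

Our reduction follows Feige's multi-prover approach to covering problems [9]. Its gadget is a hypergraph analogue of Ruzsa–Szemerédi graphs [17]. Fischer et al. [10] constructed $N$-vertex graphs with $N^{\Omega(1/\log\log N)}$ induced matchings of linear size. Using these would lose a doubly logarithmic factor in Theorem 1.2. We keep their method of separating matchings by inner products with codewords, and shrink the ground set by using four points per edge. The row-and-column device that does this comes from the four-server private information retrieval scheme of Chor et al. [7]. The idea of sharing a sparse vector through short keys comes from distributed point functions [3].

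### 1.3 Solution overview and paper organization

The exponent $1/3$ arises from balancing two bounds.

1. Under bounded skew, a feasible set contains only $O(1+\alpha\eta)$ streams that come within $\eta$ of filling some capacity. Taking one of them loses that factor.
2. The other streams leave slack $\eta$ everywhere, and can be rounded with loss $O(\sqrt{m_c/\eta})$.

The two losses meet at $(\alpha m_c)^{1/3}$. Section 2 carries this out for one user, and Section 3 adds the server. Section 4 proves the lower bounds, proceeding from a set system to a user gadget and then to the reductions. Section 5 treats support skew.

## 2 Rounding for a Single User

In this section we fix a user and omit the index $u$ from loads and utilities.

**Preliminaries.** A subset of $\mathcal S_u$ is *feasible* if it respects the user's capacities. The *peak* and *volume* of a stream are
$$p(S)=\max_jk_j(S),\qquad \operatorname{vol}(S)=\sum_jk_j(S).$$
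For $p\in[0,1]$, let
$$\psi(p)=\frac{p}{p+\alpha(1-p)}.$$

### 2.1 The Skew Inequality

The algorithm uses local skew through a single valid inequality.

**Lemma 2.1.** *Every feasible set $\mathcal C$ satisfies $\sum_{S\in\mathcal C}\psi(p(S))\le1$.*

*Proof.* Let $W$ be the total utility of $\mathcal C$. Take $S\in\mathcal C$ and a constraint $j$ with $k_j(S)=p(S)=p$. By (1), every $S'$ has $k_j(S')\ge p\,w(S')/(\alpha w(S))$. Feasibility therefore gives
$$p+\frac{p\,(W-w(S))}{\alpha\,w(S)}\le1 .$$
This rearranges to $\psi(p)\le w(S)/W$. Now sum over $S\in\mathcal C$. ∎

### 2.2 Sampling

Suppose that $y\in[0,1]^{\mathcal S_u}$ satisfies
$$\sum_Sk_j(S)\,y_S\le1\quad\text{for all }j, \tag{2}$$
$$\sum_S\psi(p(S))\,y_S\le1. \tag{3}$$
A *$\rho$-sample* of $y$ is a random set $R$ that contains each $S$ with probability $\rho y_S$, these events being 3-wise independent.

We detect overloads using a sum over ordered pairs:
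$$F(\mathcal C)=\sum_j\ \sum_{S,S'\in\mathcal C,\ S\ne S'}k_j(S)\,k_j(S').$$

**Lemma 2.2.** *(i) If $\mathcal C$ violates constraint $j$, and $k_j(S)\le1-\eta$ for all $S\in\mathcal C$, where $\eta>0$, then $F(\mathcal C)>\eta$.*

*(ii) If $y$ satisfies (2) and $y_S>0$, then $\mathbb E[F(R)\mid S\in R]\le2\rho\operatorname{vol}(S)+\rho^2m_c$.*

*Proof.* For (i), let $\tau>1$ be the load of $\mathcal C$ in constraint $j$. This constraint contributes
$$\tau^2-\sum_{S\in\mathcal C}k_j(S)^2\ \ge\ \tau(\tau-1+\eta)\ >\ \eta.$$
For (ii), fix $j$. By (2) and 3-wise independence, pairs containing $S$ contribute at most $2\rho k_j(S)$ in conditional expectation. The other pairs contribute at most $\rho^2$. ∎

**Lemma 2.3.** *One can efficiently partition $\mathcal S_u$ into sets $H$ and $L$ with the following property. Let $y$ satisfy (2) and (3), let $0<\rho\le1/(20\Phi)$, and let $y_S>0$. Conditioned on $S\in R$, whichever of $R\cap H$ and $R\cap L$ contains $S$ is infeasible with probability at most $1/4$.*

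*Proof.* In both cases below, $\sum_{S'\in H}y_{S'}\le3\Phi$. This settles $S\in H$: a singleton is feasible, and another member of $H$ is sampled with probability at most $3/20$. Note also that summing (2) gives $\sum_{S'}\operatorname{vol}(S')y_{S'}\le m_c$.

*Case 1: $\Phi=\min\{\alpha,m_c\}$.* Since $p(S')\le\operatorname{vol}(S')$ and $p\le\alpha\psi(p)$, we have $\sum_{S'}p(S')y_{S'}\le\Phi$. Let $H$ consist of the streams with peak above $1/2$. Its $y$-mass is at most $2\Phi$.

If $S\in L$ and $R\cap L$ is infeasible, then the peaks of the other sampled streams sum to more than $1/2$. By Markov's inequality, this has conditional probability at most $2\rho\Phi\le1/10$.

*Case 2: otherwise.* Now $\Phi^3=\alpha m_c$ and $\Phi\le\alpha$. Put $\eta=\Phi/(2\alpha)\le1/2$, and define
$$H=\{S':\ p(S')>1-\eta\ \text{ or }\ \operatorname{vol}(S')>m_c/\Phi\}.$$
If $p>1-\eta$, then $1/\psi(p)\le1+2\alpha\eta=1+\Phi$. By (3), streams of the first kind have $y$-mass at most $1+\Phi$. Streams of the second kind have $y$-mass at most $\Phi$. The total is at most $3\Phi$.

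For $S\in L$, Lemma 2.2 and Markov's inequality bound the conditional probability that $R\cap L$ is infeasible by
$$\frac{2\rho m_c/\Phi+\rho^2m_c}{\eta}\ \le\ \frac{m_c}{\eta\Phi^2}\Big(\frac1{10}+\frac1{400}\Big)\ =\ 2\Big(\frac1{10}+\frac1{400}\Big)\ <\ \frac14 .\qquad∎$$

## 3 Multiple Users and Budgets

In this section we prove Theorem 1.1. Its two parts use the same algorithm with different parameters.

| | $\delta$ | $b$ | $1/\rho$ |
|---|---|---|---|
| Part (a) | $1/2$ | $1$ | $\max\{8m,\lceil20\Phi\rceil\}$ |
| Part (b) | $1/(4m)$ | $4m^2$ | $\lceil20\Phi\rceil$ |

Call a stream *cheap* if all its costs are at most $\delta$, and *expensive* otherwise. The following linear program has variables for cheap streams only:
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_u\sum_{S\in\mathcal S_u}w_u(S)\,y_{u,S}\\ \text{subject to}\quad&\textstyle\sum_Sc_i(S)\,x_S\le1&&\text{for all } i,\\&(y_{u,S})_S\text{ satisfies (2) and (3)}&&\text{for all }u,\\&y_{u,S}\le x_S,\quad x_S,\,y_{u,S}\in[0,1].\end{aligned}$$
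Let $H_u,L_u$ be the partition of Lemma 2.3 for user $u$.

**Algorithm 1 - Distribute**

1. Find, by exhaustive search, the best assignment $A_0$ that transmits at most $b$ streams.
2. Solve the linear program.
3. Choose a prime $P\in[2|\mathcal S|/\rho,\ 4|\mathcal S|/\rho]$. Round all variables down to multiples of $1/(\rho P)$, and identify the streams with distinct elements of $\mathbb Z_P=\{0,\dots,P-1\}$.
4. **For** each polynomial $f$ of degree at most 2 over $\mathbb Z_P$:
   - Let $T=\{S:f(S)<\rho Px_S\}$ and $R_u=\{S:f(S)<\rho Py_{u,S}\}$.
   - If $T$ exceeds a budget, let $A_f$ be empty.
   - Otherwise, let $A_f(u)$ be the most valuable feasible set among $\emptyset$, $R_u\cap H_u$ and $R_u\cap L_u$.
5. **Return** the best of $A_0$ and the assignments $A_f$.

Since $R_u\subseteq T$, every assignment considered is feasible.

**Complexity Analysis.** Step 1 takes time $n^{O(b)}$. Since $1/\rho=O(m+m_c)$, the $P^3$ iterations of Step 4 take polynomial time, as do the other steps. We may take $\alpha$ to be the exact local skew, which is a rational number computable from the input.

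**Performance Analysis.** Let $f$ be uniformly random. Its values are uniform and 3-wise independent, so $R_u$ is a $\rho$-sample of the rounded vector $(y_{u,S})_S$. Rounding down preserves all constraints of the program.

**Lemma 3.1.** *Conditioned on $S\in R_u$, the set $T$ exceeds a budget with probability at most $1/4$.*

*Proof.* In part (a), a violation requires $\sum_{S'\in T\setminus\{S\}}\max_ic_i(S')>1/2$. This sum has conditional expectation at most $\rho m\le1/8$, so Markov's inequality applies.

In part (b), fix $i$. Under the conditioning, the other streams are pairwise independent. Thus the $i$th cost of $T\setminus\{S\}$ has mean at most $\rho\le1/20$ and variance at most $\rho\delta$. A violation requires it to exceed $3/4$. By Chebyshev's inequality, this has probability at most $4\rho\delta=\rho/m$. Now sum over $i$. ∎

*Proof of Theorem 1.1.* Split the utility of an optimal assignment as $\mathrm{OPT}=\mathrm{OPT}_e+\mathrm{OPT}_c$, according to whether the stream is expensive or cheap.

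In part (a), at most $m$ expensive streams are transmitted, so $\mathrm{OPT}_e\le m\,w(A_0)$. In part (b), at most $4m^2$ are transmitted, so $\mathrm{OPT}_e\le w(A_0)$.

Let $\mathrm{LP}$ be the optimum of the program. Lemma 2.1 gives $\mathrm{LP}\ge\mathrm{OPT}_c$. Sending one cheap stream to everyone who wants it is feasible, so $\sum_uw_u(S)\le\mathrm{LP}$ for each cheap $S$. Hence Step 3 loses at most $|\mathcal S|\cdot\mathrm{LP}/(\rho P)\le\mathrm{LP}/2$.

Condition on $S\in R_u$. By Lemmas 2.3 and 3.1, with probability at least $1/2$ both $T$ and the candidate set containing $S$ respect their constraints. A user receives at least half the combined utility of its feasible candidates. Therefore
$$\mathbb E[w(A_f)]\ \ge\ \frac14\sum_{u,S}\rho\,y_{u,S}\,w_u(S)\ \ge\ \frac{\rho}{8}\,\mathrm{OPT}_c .$$
The ratio is at most $m+8/\rho$ in part (a), and at most $1+8/\rho$ in part (b). ∎

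## 4 Tightness of Theorem 1.1

We construct a user who can receive any one of $r^2$ bundles of $r$ streams, but cannot mix bundles. The difficulty is to do so with few constraints and small skew at the same time.

### 4.1 A Set System

An *$(N,r,t)$-system* consists of a ground set of at most $N$ points and families $M_1,\dots,M_t$. Each family has $r$ pairwise disjoint nonempty subsets, called *blocks*. For $a\ne b$, no block of $M_a$ is contained in $\bigcup M_b$.

**Lemma 4.1.** *There is an absolute constant $C\ge1$ such that a $(Cr,r,r^2)$-system exists for every integer $r\ge1$.*

The main step is to express sign vectors, in many disjoint ways, as alternating sums over a ground set of only exponential size.

**Lemma 4.2.** *Let $h=16^L$ with $L\ge1$, and let $D\subseteq\{-1,1\}^h$. There are a set $\Omega$ with $|\Omega|\le2^{480h}$, a map $G:\Omega\to\mathbb Z^h$, and permutations $f_v^1,\dots,f_v^4$ of $\Omega$ for each $v\in D$, with the following property. For at least half of the vectors $v\in D$, at least half of the points $\omega\in\Omega$ satisfy*
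$$G(f^1_v\omega)-G(f^2_v\omega)-G(f^3_v\omega)+G(f^4_v\omega)=v. \tag{4}$$

*Proof.* We add $v$ to a vector of counters of constant range. A few counters wrap around, and we correct these errors at later levels. Later levels need larger counters, but the errors are sparser, so many coordinates can share a counter.

*The set and the map.* For each level $\ell=0,\dots,L$, let $Q_\ell=2^{60\cdot3^\ell}$. Choose an *arrangement*, meaning a bijection between the $h$ coordinates and the cells of $h/16^\ell$ disjoint squares of side $4^\ell$. Let $\operatorname{row}_\ell(i)$ and $\operatorname{col}_\ell(i)$ be the row and column containing coordinate $i$. Different squares have different rows and columns, so level $\ell$ has $h/4^\ell$ of each.

A point $\omega=(x,y)\in\Omega$ assigns an integer $x(\cdot)$ to every row and an integer $y(\cdot)$ to every column. At level $\ell$, these integers lie in $\{0,\dots,Q_\ell-1\}$. Thus
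$$\log|\Omega|=\sum_{\ell=0}^L\frac{2h}{4^\ell}\cdot60\cdot3^\ell\le480h.$$
Define, over the integers,
$$G(x,y)_i=\sum_{\ell=0}^Lx(\operatorname{row}_\ell(i))\cdot y(\operatorname{col}_\ell(i)).$$

*The permutations.* Given $v$ and $(x,y)$, we construct $(x',y')$ level by level, starting from the residual $z^0=v$. In each level-$\ell$ square that contains exactly one coordinate $i$ with $z^\ell_i\ne0$, set
$$x'(\operatorname{row}_\ell(i))=\big(x(\operatorname{row}_\ell(i))+z_i^\ell\big)\bmod Q_\ell,\qquad y'(\operatorname{col}_\ell(i))=\big(y(\operatorname{col}_\ell(i))+1\big)\bmod Q_\ell .$$
Copy all other level-$\ell$ entries unchanged. Then, for every coordinate $i$, set
$$z_i^{\ell+1}=z_i^\ell-(x'-x)(\operatorname{row}_\ell(i))\cdot(y'-y)(\operatorname{col}_\ell(i)),$$
where differences are taken in $\mathbb Z$.

The product vanishes outside the selected cells, so zero coordinates of the residual stay zero. A selected coordinate becomes zero unless one of its two additions wraps around. Summing over the levels gives
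$$G(x',y')-G(x',y)-G(x,y')+G(x,y)=v-z^{L+1}.$$

Let $f_v^1,\dots,f_v^4$ send $(x,y)$ to $(x',y')$, $(x',y)$, $(x,y')$ and $(x,y)$, respectively. Each map shifts the level-$\ell$ entries modulo $Q_\ell$ by amounts determined by $v$ and the input's entries at lower levels. It can therefore be inverted level by level, and is a permutation. Equation (4) holds whenever $z^{L+1}=0$.

*The residual usually vanishes.* Fix $v$, and choose $\omega$ and all arrangements independently and uniformly.

We always have $\|z^\ell\|_\infty+1\le2Q_\ell^{2/3}$. This is clear for $\ell=0$, and inductively
$$\|z^{\ell+1}\|_\infty+1\le2Q_\ell^{2/3}+Q_\ell^2\le2Q_\ell^2=2Q_{\ell+1}^{2/3}.$$
So a selected coordinate suffers a wrap-around with probability at most $2Q_\ell^{-1/3}=2^{1-20\cdot3^\ell}$.

Let $\theta_0=1$, and let $\theta_\ell=2^{-5\ell-9}$ for $\ell\ge1$. Condition on all choices below level $\ell$, and suppose that $z^\ell$ has at most $\theta_\ell h$ nonzero coordinates. Each of them shares its square with another with probability at most $\theta_\ell(16^\ell-1)$, which is zero for $\ell=0$. The expected number of nonzero coordinates of $z^{\ell+1}$ is therefore at most
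$$h\big(\theta_\ell^2(16^\ell-1)+2^{1-20\cdot3^\ell}\big)\ \le\ 2h\cdot2^{-6\ell-18}\ =\ 2^{-\ell-3}\,\theta_{\ell+1}h .$$
By Markov's inequality, this number exceeds $\theta_{\ell+1}h$ with probability at most $2^{-\ell-3}$.

These probabilities sum to less than $1/4$, and $\theta_{L+1}h<1$. Hence $z^{L+1}=0$ with probability at least $3/4$. By averaging, we can fix the arrangements so that (4) fails for at most a quarter of the pairs $(v,\omega)\in D\times\Omega$. The lemma follows. ∎

*Proof of Lemma 4.1.* Let $h\ge16$ be a power of 16. Greedy selection gives a set $D\subseteq\{-1,1\}^h$ with pairwise Hamming distances at least $h/4$. By Hoeffding's bound on the size of a Hamming ball, $|D|\ge e^{h/8}$. Distinct $v,v'\in D$ satisfy
$$h/2\le\langle v,v\rangle-\langle v,v'\rangle\le2h. \tag{5}$$
Apply Lemma 4.2, and keep the vectors for which (4) holds on at least half of $\Omega$. There are at least $e^{h/8}/2\ge e^{h/16}$ of them.

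The ground set is $\Omega\times\{1,2,3,4\}$. For a kept vector $v$, each $\omega$ satisfying (4) gives the block $\{(f_v^e\omega,e):1\le e\le4\}$. These blocks are disjoint because the maps are permutations.

Cut $\mathbb Z_{4h}$ into 32 intervals of length $h/8$. The *$v$-color* of a point $(\omega,e)$ is the interval containing $\langle v,G(\omega)\rangle\bmod4h$. The *$v$-type* of a block is the sequence of its four $v$-colors. There are $2^{20}$ types, so we can let $M_v$ consist of $r_0=\lceil|\Omega|/2^{21}\rceil$ blocks of $v$ with a common $v$-type.

Suppose that a block of $M_{v'}$ lies in $\bigcup M_v$, where $v'\ne v$. It then has the same $v$-type as the blocks of $M_v$. Take the inner product of (4) with $v$, once for this block and once for a block of $M_v$, and subtract. We find that $\langle v,v\rangle-\langle v,v'\rangle$ is congruent modulo $4h$ to a number of absolute value less than $4\cdot h/8$. This contradicts (5). We thus have a $(4|\Omega|,r_0,t_0)$-system with $t_0\ge e^{h/16}$.

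It remains to adjust the parameters. For large $r$, take the largest power $h$ of 16 with $2^{480h}\le r$. Then $r_0\le r$ and $h>(\log r)/7680$, so $t_0\ge r^\gamma$ for an absolute constant $\gamma>0$.

Take $\lceil r/r_0\rceil$ disjoint copies of the system, merge corresponding families, and discard surplus blocks. This gives a $(2^{24}r,r,t_0)$-system. Number the blocks of each family from 1 to $r$.

Next, take $K=\lceil2/\gamma\rceil$ disjoint copies of the new system. For each tuple $(a_1,\dots,a_K)$, form a family whose $i$th block is the union, over $e\le K$, of the $i$th block of $M_{a_e}$ in copy $e$. Two distinct tuples differ in some copy, and that copy witnesses the required non-containment. We obtain $t_0^K\ge r^2$ families on at most $2^{24}Kr$ points.

For bounded $r$, use $r^3$ distinct singletons. ∎

### 4.2 From Set Systems to Capacities

An *$r$-gadget* consists of $r^2$ *bundles* of $r$ unit-utility items, with loads such that:

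- every bundle is feasible;
- no two items from different bundles fit together;
- no two copies of the same item fit together.

We write $(a,i)$ for item $i$ of bundle $a$.

**Lemma 4.3.** *For all integers $1\le q\le r$, there is an $r$-gadget with at most $2Cr^2/q$ constraints and local skew at most $3qr$. There is also one with the same number of constraints and support skew at most $(3q-1)/2$.*

*Proof.* Take the system of Lemma 4.1. Divide $\{1,\dots,r\}$ into $\lceil r/q\rceil\le2r/q$ groups of size at most $q$, and put $\eta=1/(3q)$. There is one constraint for each pair of a point $x$ and a group $g$. The load of $(a,i)$ in it is
$$\begin{cases}1-\eta&\text{if }x\text{ lies in the }i\text{th block of }M_a,\\ 2\eta&\text{if }x\notin\bigcup M_a\text{ and }i\in g,\\ \eta/r&\text{otherwise.}\end{cases}$$

If $x\in\bigcup M_a$, then bundle $a$ has load $1-\eta+(r-1)\eta/r\le1$. Otherwise its load is at most $2\eta q+\eta\le1$.

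Consider items $(a,i)$ and $(b,i')$ with $a\ne b$. The $i$th block of $M_a$ has a point $x\notin\bigcup M_b$. In the constraint given by $x$ and the group of $i'$, the two items have total load $1+\eta$. Two copies of one item also conflict, since $1-\eta\ge2/3$.

All loads lie in $[\eta/r,1]$, so the local skew is at most $3qr$. Replacing $\eta/r$ by 0 preserves the three properties, and gives support skew at most $(1-\eta)/(2\eta)=(3q-1)/2$. ∎

**Lemma 4.4.** *Let $C\ge1$, and let $1\le r\le\Phi/(12C)$ be an integer. Then some integer $1\le q\le r$ satisfies $3qr\le\alpha$ and $2Cr^2/q\le m_c$.*

*Proof.* Take $q=\min\{r,\lfloor\alpha/(3r)\rfloor\}$, which is positive since $r\le\alpha/12$. If $q=r$, then $2Cr^2/q=2Cr\le m_c$. Otherwise $q\ge\alpha/(6r)$, and
$$2Cr^2/q\le12Cr^3/\alpha\le\Phi^3/\alpha\le m_c.\qquad∎$$

### 4.3 Reduction from Label Cover

A Label Cover instance is a biregular bipartite graph $(V,Z,E)$ with a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Gamma$ to $Z$. It satisfies $e=(v,z)$ if $\pi_e$ maps the label of $v$ to the label of $z$.

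We use the following consequence of the PCP and parallel repetition theorems [1, 16]; see [9] for regularity. *For every $\varepsilon>0$ there are finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish fully satisfiable instances from instances where no labeling satisfies more than an $\varepsilon$ fraction of the edges.*

**Lemma 4.5.** *Fix an $r$-gadget. Consider MMD instances with one budget and equal costs, in which every user sees each stream that it wants as a copy of a gadget item. It is NP-hard to distinguish $\mathrm{OPT}=r|U|$ from $\mathrm{OPT}\le3|U|$.*

*Proof.* Put $\lambda=2r^2$ and $\varepsilon=1/(2r^3\lambda^2)$. The streams are the triples $(i,v,\sigma)\in\{1,\dots,r\}\times V\times\Sigma$. The server can afford $r|V|$ of them.

There is a user for each choice of

- a vertex $z\in Z$,
- a sequence of edges $e_i=(v_i,z)$, for $1\le i\le r$, with repetitions allowed, and
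- a function $\phi:\Gamma\to\{1,\dots,r^2\}$.

This user sees stream $(i,v_i,\sigma)$ as item $(\phi(\pi_{e_i}(\sigma)),i)$, and has zero utility for all other streams. The instance has polynomial size. By the gadget properties, no user gains more than $r$.

*Completeness.* Given a satisfying labeling, transmit $(i,v,\sigma)$ for all $i$ and $v$, where $\sigma$ is the label of $v$. Each user can then receive the whole bundle that $\phi$ assigns to the label of $z$.

*Soundness.* Fix a feasible assignment, and let $\Lambda(i,v)$ be the set of labels $\sigma$ for which $(i,v,\sigma)$ is transmitted. For a uniformly random user, let
$$N=\sum_i|\Lambda(i,v_i)|,\qquad P_i=\pi_{e_i}(\Lambda(i,v_i)).$$
Each $v_i$ is uniform in $V$, so the budget gives $\mathbb E[N]\le r$. Call the user *bad* if $N>\lambda$ or two of the sets $P_i$ intersect.

Fix $i\ne i'$, and consider the following random labeling. A vertex $v$ takes a uniform element of $\Lambda(i,v)$. A vertex $z$ picks a uniform edge $e'=(v',z)$, and takes the $\pi_{e'}$-image of a uniform element of $\Lambda(i',v')$. When a list is empty, the label is arbitrary. The expected fraction of satisfied edges is at least
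$$\lambda^{-2}\Pr[N\le\lambda\text{ and }P_i\cap P_{i'}\ne\emptyset],$$
and it is at most $\varepsilon$. Hence
$$\Pr[\text{bad}]\le r/\lambda+r^2\lambda^2\varepsilon=1/r.$$
Bad users thus contribute at most 1 to the average utility.

Being bad does not depend on $\phi$. Fix $z,e_1,\dots,e_r$ that are not bad, let $\phi$ be random, and let $Y$ be the user's utility. The received streams are distinct items of one bundle, so their indices $i$ are distinct. Their projected labels are therefore $Y$ distinct elements of $\bigcup_iP_i$ on which $\phi$ is constant.

Counting ordered pairs of labels with equal $\phi$-value gives $\mathbb E_\phi[Y(Y-1)]\le N^2/r^2$. Since $Y\le1+\sqrt{Y(Y-1)}$, Jensen's inequality yields $\mathbb E_\phi[Y]\le1+N/r$. Users who are not bad thus contribute at most 2 to the average utility. ∎

*Proof of Theorem 1.2.* Let $c=1/(72C)$ and $r=\lfloor\Phi/(12C)\rfloor$. If $r=0$, then $c\Phi<1$ and there is nothing to prove.

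Otherwise, Lemmas 4.3 and 4.4 give an $r$-gadget with local skew at most $\alpha$ and at most $m_c$ constraints. Repeat a constraint to obtain exactly $m_c$. The instances of Lemma 4.5 inherit these parameters, so achieving any ratio below $r/3$ is NP-hard. Finally, $r/3\ge c\Phi$. ∎

### 4.4 A Single User with Many Constraints

We use Zuckerman's theorem [19]: for every $\varepsilon>0$, it is NP-hard to approximate Maximum Independent Set on $r$-vertex graphs within $r^{1-\varepsilon}$.

*Proof of Theorem 1.3.* Given a graph on $\{1,\dots,r\}$, make each vertex a stream of utility 1. For $1\le q\le r$, define the groups and $\eta$ as in Lemma 4.3. For each vertex $x$ and group $g$, create a constraint in which

- $x$ has load $1-\eta$,
- each neighbor of $x$ in $g$ has load $2\eta$, and
- every other vertex has load $\eta/r$.

An independent set has load at most $1-\eta+(r-1)\eta/r\le 1$ if it contains $x$, and at most $2\eta q+\eta\le1$ otherwise. Adjacent vertices have total load $1+\eta$ in some constraint. So the feasible sets are exactly the independent sets. There are at most $2r^2/q$ constraints, and the local skew is at most $3qr$.

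For (a), let $\kappa=\min\{\beta,(1+\beta)/3,1\}$, $m_c=\lceil(12r)^{1/\kappa}\rceil$ and $\alpha=m_c^\beta$. Then $\Phi=m_c^\kappa\in[12r,24r]$. Choose $q$ by Lemma 4.4 with $C=1$, and repeat constraints to reach $m_c$. The reduction is polynomial, and $\Phi^{1-\varepsilon}\le r^{1-\varepsilon/2}$ for large $r$.

For (b), take $q=r$ and use the resulting $m=r$ constraints as server budgets. Give the user one capacity, in which every stream has load $1/r$. ∎

## 5 Streams with Zero Loads

In this section we assume only that the support skew is at most $\alpha$. Lemma 2.1 no longer holds. Instead, when a sampled stream takes more than half of a capacity, we discard the other streams that use this capacity. Support skew bounds the utility lost.

*Proof of Theorem 1.4.* For the algorithm, remove (3) from the linear program and replace $\Phi$ by $\Psi$ in the choice of $\rho$. Lemma 3.1 and the treatment of expensive streams are unchanged. If $\Psi=m_c$, then Case 1 of Lemma 2.3 needs only (2), and the earlier proof applies.

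Suppose that $\Psi^2=\alpha m_c$, and fix a user. Let $H$ consist of the streams with volume above $m_c/\Psi$, and let $L$ contain the rest. The $y$-mass of $H$ is at most $\Psi$, so the candidate $R\cap H$ is analyzed as before.

Say that $S$ *evicts* $S'\ne S$ if $k_j(S)>1/2$ and $k_j(S')>0$ for some $j$. The second candidate is now the set $R'$ of streams in $R\cap L$ that no stream of $R\cap L$ evicts.

If $R'$ violates a constraint, then at least two of its streams have positive load there. By the eviction rule, all its loads there are at most $1/2$. Lemma 2.2(i) then gives $F(R)\ge F(R')>1/2$. For $S\in L$ with $y_S>0$, Lemma 2.2(ii) gives
$$\Pr[F(R)>1/2\mid S\in R]\ \le\ \frac{2m_c}{\Psi^2}\Big(\frac1{10}+\frac1{400}\Big)\ <\ \frac14 .$$

If $S$ evicts $S'$ through constraint $j$, then
$$w(S')\le\alpha\,w(S)\,\frac{k_j(S')}{k_j(S)}\le4\alpha\,w(S)\,k_j(S)\,k_j(S').$$
By pairwise independence and (2), the expected evicted utility is at most
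$$4\alpha\rho^2\sum_{S\in L}y_S\,w(S)\operatorname{vol}(S)\ \le\ 4\rho^2\Psi\sum_{S\in L}y_S\,w(S)\ \le\ \frac\rho5\sum_{S\in L}y_S\,w(S).$$

Count a candidate as worthless if it is infeasible or if $T$ exceeds a budget. Together with Lemma 3.1, the bounds above show that the two candidates have expected combined utility at least $(\frac12-\frac15)\rho\sum_Sy_Sw(S)$. The proof of Theorem 1.1 now gives $\mathbb E[w(A_f)]\ge\frac{3\rho}{40}\mathrm{OPT}_c$, and both upper bounds follow.

For hardness, let $r=\lfloor\Psi/(6C)\rfloor$. As before, we may assume that $r\ge1$. Use the second gadget of Lemma 4.3 with $q=\min\{r,\lceil\alpha/3\rceil\}$.

Its support skew is at most $(3q-1)/2$. This equals 1 when $\alpha\le3$, and is at most $(\alpha+2)/2\le\alpha$ otherwise. Its number of constraints is at most $\max\{2Cr,\ 6Cr^2/\alpha\}\le m_c$. By Lemma 4.5, achieving any ratio below $r/3$ is NP-hard, and $r/3\ge\Psi/(36C)$. ∎
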